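# On the Steady-State Response of Reset Control Systems: Two Counterexamples and a High-Frequency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the theorem of Dastjerdi *et al.* that a reset control system satisfying the $H_\beta$ condition has, for a sinusoidal input, a steady-state solution with the period of the input. The theorem is false as stated, so it has no proof at full strength. First, a third-order loop satisfying its hypotheses is shown to have no solution of that period. A restricted version is then proved. For non-degenerate sinusoids of sufficiently high frequency, the $H_\beta$ condition yields a solution with the period of the input. If moreover $\beta=0$, the reset instants and the linear states of every solution converge to those of this solution. Finally, a second-order example, solved in closed form, shows that convergence can fail at arbitrarily high frequencies when $\beta\ne0$.

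**Index Terms.** Convergence, $H_\beta$ condition, periodic solutions, reset controllers.

## I. Introduction

Reset controllers are linear filters whose state is reduced whenever their input vanishes. They originate with the Clegg integrator and the First Order Reset Element (FORE), and they are used to relax the trade-offs of linear design. They are usually tuned in the frequency domain, which presupposes a well-defined response to a sinusoid.

In open loop the input fixes the reset instants, and this response is well understood [2]. In closed loop the reset instants depend on the state. Stability of the unforced loop is commonly certified by the $H_\beta$ condition [3], and forced oscillations have been studied in [4]. Theorem 1 of [1] asserts that the $H_\beta$ condition, with a mild assumption on the resets, also guarantees a periodic steady state. That theorem and the convergence lemma behind it have been used in later work, see [5, Theorem 5] and [6, Lemma 3].

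Earlier results give reasons for caution. Reset instants can depend discontinuously on the initial state [7]. For Lur'e systems, an example of Fromion and Safonov, revisited in [8], shows that a stable loop may have several periodic responses to one sinusoid. We are not aware of an earlier counterexample to the theorem of [1].

Our aim was a simpler proof of that theorem. We obtain instead a disproof and a partial replacement.

- A FORE in feedback with a stable passive plant can satisfy the hypotheses of [1], even with $\beta=0$, and have no solution with the period of the input (Theorem 1).
- Under the $H_\beta$ condition, such a solution exists for non-degenerate inputs of sufficiently high frequency. If $\beta=0$, it attracts every solution, apart from vanishing intervals between mismatched resets (Theorem 2).
- With $\beta\neq0$, subharmonics and lasting dependence on the initial state can occur at arbitrarily high frequencies (Theorem 3).

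No result of [1] is used in the proofs. Section II fixes the setting, and Sections III, IV and V prove the three theorems in turn. Section V offers the quickest check that the original statement fails. Section VI concludes.

## II. Preliminaries

After absorbing the feedthrough of the reset element into the linear part, the closed loop of [1] reads

$$
\begin{cases}
\dot x_r=A_rx_r+B_re_R, & e_R\ne0,\\
x_r(t^+)=A_\rho x_r(t), & e_R=0,\\
\dot\zeta=A_0\zeta+B_1x_r+B_2w,\\
e_R=C_e\zeta+D_er .
\end{cases}\tag{1}
$$

Here $x_r$ is the reset state, $\zeta$ is the state of the linear part, $x=(x_r,\zeta)$, and $w=(r,d)$ collects the reference and the plant input disturbance. Omitting the resets gives the *base linear system*.

**Definition 1.** A *solution* of (1), on $\mathbb R$ or on a half-line $[t_0,\infty)$, is a left-continuous function that jumps as in (1) at each zero of $e_R$ and obeys the differential equations elsewhere. These zeros, the *reset instants*, are required to have no finite accumulation point.

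The Appendix shows that the last requirement excludes no initial state in our examples.

**Definition 2.** Let

$$
\bar A=\begin{bmatrix}A_r&B_rC_e\\B_1&A_0\end{bmatrix},\qquad
B_0=\begin{bmatrix}I\\0\end{bmatrix},\qquad
C_0=\begin{bmatrix}\rho&\beta C_e\end{bmatrix}.
$$

The *$H_\beta$ condition* holds if, for some $\rho=\rho^T>0$ and some $\beta$, the realization $H(s)=C_0(sI-\bar A)^{-1}B_0$ is minimal, $H$ is Strictly Positive Real (SPR), and $A_\rho^T\rho A_\rho<\rho$.

Two textbook facts are needed [9, Lemmas 6.1 and 6.3]. First, a scalar strictly proper $H$ is SPR if its poles have negative real part, $\operatorname{Re}H(j\nu)>0$ for all real $\nu$, and $\nu^2\operatorname{Re}H(j\nu)$ has a positive limit as $\nu\to\infty$. Second, a minimal SPR realization admits $P=P^T>0$ and $\alpha>0$ with

$$
P\bar A+\bar A^TP\le-2\alpha P,\qquad PB_0=C_0^T. \tag{2}
$$

**Assumption 1** ([1]). The reset state starts at zero, and the reset instants form an infinite sequence tending to infinity.

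The statement under examination is the following. Numbering refers to the arXiv version of [1].

**Claim** ([1, Theorem 1]). If Assumption 1 and the $H_\beta$ condition hold and $w=w_0\sin\omega t$, then (1) has a periodic steady-state solution of the form $\bar x(t)=\mathcal S(\sin\omega t,\cos\omega t,\omega)$.

A solution has this form exactly when it is $2\pi/\omega$-periodic. "Steady-state" is meant in the sense of convergent systems [10], so the other solutions should approach it. The Claim thus asserts both existence and convergence. Section III refutes existence, and Section V refutes convergence even where existence holds.

## III. A Closed Loop Without a Frequency Response

For an odd positive integer $N$, place a FORE in unity feedback with a plant $G$:

$$
\dot x_r=-x_r+e,\quad A_\rho=0,\quad e_R=e=\sin t-y,\quad
y=Gx_r,\quad G(s)=\frac{300\,s}{(s+1)^2+N^2}. \tag{3}
$$

The plant is realized with two states.

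**Lemma 1.** System (3) satisfies the $H_\beta$ condition with $\rho=1$ and $\beta=0$. Every initial state with $x_r(0)=0$ produces a solution satisfying Assumption 1.

*Proof.* Here $H=1/(s+1+G)$. Since $300/G=s+2+(N^2+1)/s$, one has $\operatorname{Re}G\ge0$ in the closed right half-plane. Hence $H$ has no pole there, and

$$
\operatorname{Re}H(j\nu)=\frac{1+\operatorname{Re}G(j\nu)}{|j\nu+1+G(j\nu)|^2}>0,\qquad \nu^2\operatorname{Re}H(j\nu)\to1 .
$$

The numerator and denominator of $G$ are coprime, so $H$ has degree three and its realization is minimal. The inequality on $A_\rho$ is trivial. The base linear sensitivity $(s+1)H(s)$ is non-zero at $s=j$, so Lemma 5 in the Appendix gives the second assertion. ∎

Each reset makes the plant ring at frequency $N$, and this ringing decides where the error next vanishes. The following lemma quantifies the effect. Throughout this section, the constants in $O(\cdot)$ are independent of $N$, of time and of the solution. Set

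$$
q=\mathrm e^{-\pi},\qquad a=\frac{150\,q}{1-q}.
$$

**Lemma 2.** Let $N$ be odd and sufficiently large, and suppose (3) has a $2\pi$-periodic solution, extended periodically to $\mathbb R$. Let $\tau_k=k\pi+\sigma_k/N$ be the first zero of $e$ after $k\pi-\pi/2$. Then $y=O(1/N)$ and $\sigma_{k+2}=\sigma_k=O(1)$. Moreover, for $\sigma\in[\sigma_k-2\pi,\sigma_k]$,

$$
(-1)^kN\,e\Big(k\pi+\frac\sigma N\Big)
=\sigma-a\big[\sin(\sigma-\sigma_{k-1})+q\sin(\sigma-\sigma_k)\big]+O(1/N). \tag{4}
$$

*Proof.* The plant is stable, with step response $(300/N)\mathrm e^{-t}\sin Nt$. Its periodic output is therefore given by the Stieltjes integral

$$
Ny(t)=300\int_{-\infty}^t\mathrm e^{-(t-\tau)}\sin\big(N(t-\tau)\big)\,dx_r(\tau). \tag{5}
$$

A periodic measure with total variation $V$ per period contributes $O(V)$ to this integral.

*Step 1: the output is small.* Resets occur in every period, by Lemma 5. If $t'$ is the last one before $t$, then

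$$
x_r(t)=\int_{t'}^t\mathrm e^{-(t-\tau)}e(\tau)\,d\tau. \tag{6}
$$

Thus $|x_r|\le\|e\|_\infty$ and $|\dot x_r|\le2\|e\|_\infty$. Each jump is at most the integral of $|e|$ since the preceding reset. The variation of $x_r$ per period is consequently at most $6\pi\|e\|_\infty$.

Now (5) gives $N\|y\|_\infty=O(1+\|y\|_\infty)$, so $y=O(1/N)$ for large $N$. It follows that all zeros of $e$ lie in windows of length $O(1/N)$ centred at the points $k\pi$, and that $e$ changes sign across each window. Hence $\sigma_k=O(1)$, and $\sigma_{k+2}=\sigma_k$ by periodicity.

*Step 2: only the first reset in each window matters.* Define the $2\pi$-periodic function

$$
v(t)=\int_{(k-1)\pi}^t\mathrm e^{-(t-\tau)}\sin\tau\,d\tau,\qquad (k-1)\pi<t\le k\pi ,
$$

for which $v(k\pi)=(-1)^{k-1}(1+q)/2$. By (6), $x_r=v+O(1/N)$ outside the windows, and the jump at $\tau_k$ equals $(-1)^k(1+q)/2+O(1/N)$. The remaining jumps in a window have total size at most the integral of $|e|$ over that window, which is $O(1/N^2)$. Since $\dot x_r=e-x_r$ is $O(1)$ inside the windows,

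$$
dx_r=(\sin t-v)\,dt+\frac{1+q}{2}\sum_i(-1)^i\delta_{\tau_i}+d\mu ,
$$

where $\delta_\tau$ is the unit mass at $\tau$ and $\mu$ has variation $O(1/N)$ per period.

Insert this decomposition into (5). The last term contributes $O(1/N)$. So does the first, by integration by parts, because $\sin t-v$ is periodic, piecewise smooth and independent of $N$. Therefore

$$
Ny(t)=150(1+q)\sum_{\tau_i<t}(-1)^i\mathrm e^{-(t-\tau_i)}\sin\big(N(t-\tau_i)\big)+O(1/N).
$$

*Step 3: summation.* Let $t=k\pi+\sigma/N$ with $\sigma\in[\sigma_k-2\pi,\sigma_k]$. The sum runs over $i=k-n$, $n\ge1$, and $\mathrm e^{-(t-\tau_i)}=q^n(1+O(1/N))$. As $N$ is odd, $\sin(N(t-\tau_i))=(-1)^n\sin(\sigma-\sigma_i)$. Hence

$$
(-1)^kNy(t)=150(1+q)\sum_{n\ge1}q^n\sin(\sigma-\sigma_{k-n})+O(1/N).
$$

Summing over odd and even $n$ separately, and using $(-1)^kN\sin t=\sigma+O(1/N)$, gives (4). ∎

**Theorem 1.** For every sufficiently large odd $N$, system (3) satisfies the hypotheses of the Claim but has no $2\pi$-periodic solution, whatever the initial state.

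*Proof.* The hypotheses hold by Lemma 1. Suppose a $2\pi$-periodic solution exists. Setting $\sigma=\sigma_k$ in (4) gives

$$
\sigma_k=a\sin(\sigma_k-\sigma_{k-1})+O(1/N).
$$

Add these relations for $k=0$ and $k=1$. Since $\sigma_{-1}=\sigma_1$, the sines cancel and $\sigma_0+\sigma_1=O(1/N)$. We may thus fix $k$ with $\sigma_k\ge-O(1/N)$.

The bracket in (4) is a sinusoid in $\sigma$ of amplitude at least $1-q$. At the point of $[\sigma_k-2\pi,\sigma_k)$ where it is smallest,

$$
(-1)^kN\,e\Big(k\pi+\frac{\sigma}{N}\Big)\ge-2\pi+a(1-q)-O(1/N).
$$

Since $a(1-q)=150\,\mathrm e^{-\pi}>6.4>2\pi$, the right-hand side is positive for large $N$. On the other hand, $(-1)^ke(k\pi-\pi/2)=-1+O(1/N)<0$. Thus $e$ vanishes strictly between $k\pi-\pi/2$ and $\tau_k$, contradicting the definition of $\tau_k$. ∎

## IV. High Frequency Analysis

In Section III the plant is fast compared with the input. We now fix the system and let the input be fast. The resulting pattern of two resets per period was anticipated in [1, Sec. III-D], where the existence of the steady state is taken from the Claim. The tools used here are standard: the scaling of averaging theory [9] and a return map between resets, as in [11].

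Let $\omega$ exceed the spectral radius of $A_0$, and let $\zeta_w$ be the sinusoidal solution of $\dot\zeta_w=A_0\zeta_w+B_2w$ at frequency $\omega$.

**Definition 3.** The input $w=w_0\sin\omega t$ is *non-degenerate* if the sinusoid $C_e\zeta_w+D_er$ is not identically zero.

A degenerate input does not excite the reset element, since $x=(0,\zeta_w)$ then satisfies (1) with $e_R\equiv0$.

For a non-degenerate input, scaling the signals and shifting time make that sinusoid equal to $\sin\omega t$. Put

$$
\varepsilon=1/\omega,\qquad\theta=\omega t,\qquad p=x_r/\varepsilon,\qquad\eta=\zeta-\zeta_w .
$$

With a prime denoting $d/d\theta$, the flow becomes

$$
p'=\varepsilon A_rp+B_re_R,\qquad
\eta'=\varepsilon A_0\eta+\varepsilon^2B_1p,\qquad
e_R=\sin\theta+C_e\eta, \tag{7}
$$

and a reset maps $p$ to $A_\rho p$. This system does not involve $w_0$, and it is invariant under $(\theta,p,\eta)\mapsto(\theta+\pi,-p,-\eta)$.

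Let $I_k=[k\pi-\pi/6,\,k\pi+\pi/6]$. One has $|\cos\theta|>1/2$ on these intervals and $|\sin\theta|>1/2$ off them, which gives the following fact.

**(Z)** While $|C_e\eta|\le1/2$ and $|C_e\eta'|\le1/2$, the signal $e_R$ has exactly one zero in each $I_k$ and no others, and these zeros are transversal.

Given $(p,\eta)$ with $|C_e\eta|<1/2$, start (7) from this state at $\theta_0=-\arcsin(C_e\eta)$, where $e_R=0$. Follow it to the next zero $\theta_1$, and define

$$
F_\varepsilon(p,\eta)=-\big(A_\rho p(\theta_1),\,\eta(\theta_1)\big).
$$

For a solution to which (Z) applies, let $u_k=(p_k,\eta_k)$ be $(-1)^k$ times the state just after the reset in $I_k$. By the invariance above, $u_{k+1}=F_\varepsilon(u_k)$.

**Lemma 3.** Near any compact subset of $\{|C_e\eta|<1/2\}$, and for $|\varepsilon|$ small, $F_\varepsilon$ is well defined and

$$
F_\varepsilon(p,\eta)=-\big(A_\rho p+b(\eta)+\varepsilon R_1,\;\;
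\eta+\varepsilon\ell(\eta)A_0\eta+\varepsilon^2R_2\big). \tag{8}
$$

Here $\ell(\eta)=\pi+2\arcsin(C_e\eta)$, the function $b$ is smooth, and $R_1,R_2$ are smooth in $(p,\eta,\varepsilon)$.

*Proof.* On bounded $\theta$-intervals $\eta'=O(\varepsilon)$, so (Z) applies and $\theta_1$ is the transversal zero in $I_1$. By the implicit function theorem, $\theta_1$ and $F_\varepsilon$ are smooth in $(p,\eta,\varepsilon)$. At $\varepsilon=0$ the state $\eta$ is constant, $\theta_1-\theta_0=\ell(\eta)$, and the increment of $p$ depends on $\eta$ alone. The increment of $\eta$ is $\varepsilon\int_{\theta_0}^{\theta_1}(A_0\eta+\varepsilon B_1p)\,d\theta$. Taylor's formula in $\varepsilon$ now gives (8). ∎

If the $H_\beta$ condition holds with $\beta=0$, then (2) forces

$$
P=\operatorname{diag}(\rho,Q),\qquad QA_0+A_0^TQ\le-2\alpha Q. \tag{9}
$$

In this case reset states, linear states and full states are measured in the norms defined by $\rho$, $Q$ and $P$, respectively. Then $\gamma=\|A_\rho\|<1$.

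The derivative of $\eta\mapsto(\ell(\eta)-\pi)A_0\eta$ vanishes at $0$. Choose $h>0$ such that, for $|\eta|\le h$, this derivative has norm at most $\alpha$ and $|C_e\eta|\le1/4$. Set

$$
\kappa=\frac{4|B_r|}{1-\gamma},\qquad
\mathcal K=\{(p,\eta):|p|\le1+2\pi\kappa,\ |\eta|\le h\}.
$$

Below, $c$ denotes constants depending only on the system.

**Lemma 4.** Suppose the $H_\beta$ condition holds with $\beta=0$. For all sufficiently small $\varepsilon>0$, every solution eventually satisfies the hypotheses of (Z) and has $u_k\in\mathcal K$ for all large $k$.

*Proof.* In the original time scale, put $\xi=-\varepsilon B_r\cos\omega t$ and $\chi=(x_r-\xi,\eta)$. Between resets, $\dot\chi=\bar A(\chi+B_0\xi)$. Consider

$$
W=|\chi|^2+\kappa\varepsilon|x_r| .
$$

At a reset the first term changes by

$$
|A_\rho x_r|^2-|x_r|^2+2\langle x_r-A_\rho x_r,\xi\rangle\le4\varepsilon|B_r||x_r| ,
$$

while the second decreases by at least $\kappa\varepsilon(1-\gamma)|x_r|=4\varepsilon|B_r||x_r|$. Hence resets do not increase $W$.

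Between resets, for $\varepsilon\le1$, both $|x_r|$ and $|\dot x_r|$ are at most $c(1+|\chi|)$. By (2), almost everywhere,

$$
\dot W+\alpha W\le-\alpha|\chi|^2+c\varepsilon(1+|\chi|)\le c\varepsilon+\frac{c^2\varepsilon^2}{4\alpha}.
$$

Thus eventually $x_r$ and $\eta$ are $O(\sqrt\varepsilon)$, and $\eta'=\varepsilon(A_0\eta+B_1x_r)=O(\varepsilon^{3/2})$, with constants independent of the solution. For small $\varepsilon$ this gives $|\eta|\le h$ and the hypotheses of (Z).

From then on, $|e_R|\le2$ and consecutive resets are less than $2\pi$ apart in $\theta$. For small $\varepsilon$, (7) yields

$$
|p_{k+1}|\le\gamma\,\mathrm e^{2\pi\varepsilon\|A_r\|}\big(|p_k|+4\pi|B_r|\big)
\le\frac{1+\gamma}2\big(|p_k|+4\pi|B_r|\big).
$$

Therefore $\limsup|p_k|\le2\pi\kappa$. ∎

**Theorem 2.** Suppose (1) satisfies the $H_\beta$ condition. There is $\omega_*$, depending only on the system, such that the following holds for every non-degenerate input $w_0\sin\omega t$ with $\omega\ge\omega_*$.

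1. There is a solution $\bar x$ with $\bar x(t+\pi/\omega)=-\bar x(t)$ and exactly one reset instant $\bar t_k$ in each half period. In particular, $\bar x$ has the form $\mathcal S(\sin\omega t,\cos\omega t,\omega)$.
2. Suppose the $H_\beta$ condition holds with $\beta=0$, and let $x$ be any solution, with reset instants $t_k$. After a shift of the index, $t_k-\bar t_k\to0$ exponentially. Moreover $\zeta-\bar\zeta\to0$ exponentially, and so does $x_r-\bar x_r$ outside the closed intervals with endpoints $t_k,\bar t_k$. In particular, $\bar x$ is the only $2\pi/\omega$-periodic solution.

*Proof.* 1) The eigenvalues of $A_\rho$ lie in the open unit disc, so $I+A_\rho$ is invertible. By (8), $F_0$ has the fixed point $(-(I+A_\rho)^{-1}b(0),\,0)$. At this point $I-DF_0$ is block triangular, with invertible diagonal blocks $I+A_\rho$ and $2I$. The implicit function theorem gives a fixed point $\bar u$ of $F_\varepsilon$ for small $\varepsilon$. Repeating the corresponding arc with alternating signs produces $\bar x$, since $\zeta_w$ also changes sign every half period.

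2) By (9), $\|I+\varepsilon\pi A_0\|\le1-\pi\alpha\varepsilon+O(\varepsilon^2)$. Let two points of the convex set $\mathcal K$ differ by $(\Delta p,\Delta\eta)$, and their images under $F_\varepsilon$ by $(\Delta p^+,\Delta\eta^+)$. From (8), the choice of $h$ and $\pi-1>2$, for small $\varepsilon$,

$$
|\Delta p^+|\le(\gamma+c\varepsilon)|\Delta p|+c|\Delta\eta|,\qquad
|\Delta\eta^+|\le c\varepsilon^2|\Delta p|+(1-2\alpha\varepsilon)|\Delta\eta| .
$$

Consequently, again for small $\varepsilon$,

$$
\varepsilon^{3/2}|\Delta p^+|+|\Delta\eta^+|\le(1-\alpha\varepsilon)\big(\varepsilon^{3/2}|\Delta p|+|\Delta\eta|\big).
$$

Lemma 4, applied to $x$ and to $\bar x$, places $\bar u$ and all late $u_k$ in $\mathcal K$. Hence $u_k\to\bar u$ exponentially.

The reset in $I_k$ occurs at $\theta=k\pi-\arcsin(C_e\eta_k)$, so the reset instants converge at the same rate. Between resets, the state depends smoothly on the last reset instant and on $u_k$, over intervals of bounded length. This proves the convergence of $x-\bar x$ outside the mismatch intervals. It extends to those intervals for $\zeta-\bar\zeta$, which is continuous with bounded derivative. ∎

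**Remark 1.** The mismatch intervals are excluded for $x_r$ because on them one solution has jumped and the other has not. This is a familiar feature of impulsive systems [7]. Neither counterexample in this paper relies on it.

## V. An Illustrative Example

Consider the FORE $1/(s+4)$ in unity feedback with the plant $6/(s-1)$:

$$
\dot x_r=-4x_r+e,\qquad A_\rho=0,\qquad \dot y=y+6(x_r+d),\qquad e_R=e=r-y. \tag{10}
$$

The plant is unstable, which the Claim allows. With $\rho=12$ and $\beta=-5$,

$$
H(s)=\frac{12(s-1)+30}{(s+1)(s+2)}=\frac6{s+1}+\frac6{s+2}.
$$

This function is SPR and of degree two, so the $H_\beta$ condition holds.

Let $\lambda=2-24/(\omega^2+16)$. On $[\sqrt8,\infty)$ the function $\omega\ln\lambda$ increases from $0$ to $\infty$. For each integer $m\ge1$ there is therefore a unique $\omega_m>\sqrt8$ at which

$$
L:=\ln\lambda=2\pi m/\omega ,
$$

and $\omega_m\to\infty$. For instance, $\omega_1\approx10.6$ and $\omega_2\approx19.0$. Take $r=r_0\sin\omega t$ and $d=d_0\sin\omega t$, where

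$$
r_0=\frac{\omega^2-8}{\omega(\omega^2+16)},\qquad
r_0+6d_0=-\frac{\omega(\omega^2+10)}{\omega^2+16}. \tag{11}
$$

**Theorem 3.** Consider (10) with the input (11) and $\omega=\omega_m$.

1. The solution starting from the zero state is periodic, and its least period is $m$ times that of the input. Its error is non-negative and its reset instants are the multiples of $L$.
2. There is a second solution with $x_r(0)=0$, whose error is non-positive and whose reset instants all lie in $\pi/\omega+L\mathbb Z$.

Both solutions satisfy Assumption 1, and the difference of their outputs does not tend to zero.

*Proof.* In the coordinates $(x_r,e)$ the flow is

$$
\dot x_r=-4x_r+e,\qquad
\dot e=e-6x_r+\frac{(\omega^2-8)\cos\omega t+\omega(\omega^2+10)\sin\omega t}{\omega^2+16}.
$$

With $z=\mathrm e^{-t}$, substitution shows that its general solution is

$$
e=c_1z+c_2z^2-\cos\omega t,\qquad
x_r=\frac{c_1z}3+\frac{c_2z^2}2-\frac{4\cos\omega t+\omega\sin\omega t}{\omega^2+16}.
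$$

The initial state $x_r(0)=0$, $y(0)=\mu$ corresponds to $c_1=1+\lambda-3\mu$ and $c_2=2\mu-\lambda$.

1) For $\mu=0$,

$$
e=(1-z)(\lambda z-1)+(1-\cos\omega t).
$$

This is positive for $0<t<L$ and vanishes at $t=L$. The reset at $L$ returns $(x_r,e)$ to $(0,0)$. As $L$ is a period of the input, the arc repeats. The zeros of $e$ are exactly the multiples of $L$, so $L$ is the least period. Call this solution $x^{(1)}$.

2) Put $t^*=\pi/\omega+nL$ and $z_*=\mathrm e^{-t^*}$. Choose $\mu$ so that $\psi(z)=c_1z+c_2z^2$ equals $-1$ at $z_*$, that is,

$$
\mu=\frac{1+(1+\lambda)z_*-\lambda z_*^2}{3z_*-2z_*^2}.
$$

Fix an integer $n$ so large that $\mu>2$. Then $\psi$ is convex and $\psi(1)=1-\mu<-1$, so $\psi<-1$ on $(z_*,1]$. Hence $e<0$ on $[0,t^*)$, and $e(t^*)=0$ because $\cos\omega t^*=-1$. The reset at $t^*$ sends $(x_r,e)$ to $(0,0)$. Since $w(t)=-w(t-t^*)$, the solution equals $-x^{(1)}(t-t^*)$ from then on.

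Each solution eventually resets once every $L$ time units, so Assumption 1 holds. Finally, $y^{(2)}-y^{(1)}=e^{(1)}-e^{(2)}\ge e^{(1)}$, and $e^{(1)}$ is periodic, non-negative and not identically zero. ∎

For $m=1$ a solution with the period of the input exists but does not attract the second solution. For $m\ge2$ the response from rest is subharmonic. The inputs are non-degenerate, because the sinusoidal error of the base linear system is $-\cos\omega t\not\equiv0$. Thus the hypothesis $\beta=0$ cannot simply be deleted from Theorem 2(2). By Theorem 1, neither can the restriction on the frequency.

**Remark 2.** Theorem 3 also locates the error in [1]. Lemma 1 there asserts that the reset sequences of two such solutions approach each other, whereas here they stay at least $\pi/\omega$ apart. Its proof rewrites the initial state of the linear part as an additional input and then invokes the internal model principle to discard that input. Without superposition, discarding it in the presence of $w$ amounts to assuming that the initial state is forgotten. The example likewise contradicts the convergence statement [1, Lemma 2].

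## VI. Conclusion

The $H_\beta$ condition and Assumption 1 guarantee neither the existence of a solution with the period of a sinusoidal input nor convergence to one. For non-degenerate inputs of sufficiently high frequency, existence does hold, and convergence in the sense of Theorem 2 holds if in addition $\beta=0$. These conditions are sufficient and are not claimed to be necessary. Outside them, a closed-loop frequency response such as that of [1] requires a separate verification that the steady state exists.

## Appendix

The absence of Zeno solutions for full reset controllers is known [7]. A direct proof of the case needed here is included for completeness.

**Lemma 5.** In (1), let $A_\rho=0$, let $\bar A$ be Hurwitz and let $w$ be a sinusoid. Suppose $e_R\not\equiv0$ along the sinusoidal solution of the base linear system. Then every initial state produces a unique solution for all later times, and its reset instants form an infinite sequence tending to infinity.

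*Proof.* Along any trajectory of the base linear system, $e_R$ is analytic and approaches a non-zero sinusoid. Its zeros are therefore isolated and unbounded above. This determines the solution uniquely from one reset to the next, and gives an infinite increasing sequence of reset instants $t_k$.

Suppose $t_k\uparrow t^*<\infty$. Resets do not increase the Euclidean norm, so $x$ is bounded on $[t_1,t^*)$ and $\zeta$ has a limit at $t^*$. Let $\hat\zeta$ solve $\dot{\hat\zeta}=A_0\hat\zeta+B_2w$ with this value at $t^*$, and put $\hat e=C_e\hat\zeta+D_er$. The function $\hat e$ is analytic and vanishes at $t^*$, so $|\hat e|$ is non-increasing on $[t_k,t^*]$ for large $k$.

Let $h_k=t^*-t_k$ and $M_k=\sup_{[t_k,t^*)}|e_R|>0$. Since $x_r$ restarts from zero at each reset, $x_r=O(h_kM_k)$ on $(t_k,t^*)$. Integrating the equation for $\zeta-\hat\zeta$ backwards from $t^*$ gives $|e_R-\hat e|\le ch_k^2M_k$ on $[t_k,t^*)$. As $e_R(t_k)=0$,

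$$
M_k\le|\hat e(t_k)|+ch_k^2M_k\le2ch_k^2M_k ,
$$

which is impossible for large $k$. ∎
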